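# Sparsity of Locally Optimal Metric Alignments of Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gromov-Wasserstein (GW) matching optimizes over soft correspondences, yet its output is used as if it were a map. We show that local optimality forces sparsity for the quadratic GW objective with ordinary, unsquared distances. Let the source be a closed manifold of dimension $n\ge2$ with an absolutely continuous measure. If the compact target has σ-finite $n$-dimensional Hausdorff measure, as a second $n$-manifold does, then every local optimum sends almost every point to countably many points. If this Hausdorff measure vanishes, the number of points is bounded in terms of $n$ alone. Examples show that both thresholds are sharp.

We also prove a quantitative counterpart for the entropic objective, which covers finite samples. Take closed manifolds of dimensions $n>m$, a regularization weight $\alpha$, and a source measure that is $n$-dimensional at scale $\sqrt\alpha$. Then every local optimum lies within distance $\alpha^\theta$ of a bounded number of maps, apart from mass $O(\alpha^\theta)$, for some $\theta>0$. In equal dimensions, the same holds for the part of the coupling whose density is polynomially smaller than $\alpha^{-n/2}$.

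**Keywords:** Gromov-Wasserstein, matching, entropy, local optima

## 1 Introduction

A correspondence algorithm should say where each point of one shape goes on another. GW matching relaxes this task by letting a point spread its mass over the target, and it scores the result by the distortion of pairwise distances [Mémoli 2011]. The relaxation is useful only if its optima spread very little.

Solomon et al. [2016] made GW matching practical through entropic regularization, and they applied it to domains of equal and unequal dimension. They observed that couplings sharpen, and stop superposing symmetric matches, as the regularizer decreases. They also suggested that nonconvexity may be harmless because the local optima are meaningful correspondences. A basic part of this suggestion is that a local optimum should be a correspondence at all, rather than a blur. To our knowledge, this has not been established for general pairs of surfaces with geodesic distance, even for global optima without regularization.

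The standard approach freezes one copy of the coupling in the objective and studies the resulting transport problem. For geodesic distances, the frozen cost has no known twist or nondegeneracy property. Moreover, first-order information cannot suffice: on a round sphere, the completely diffuse coupling is a critical point at every regularization.

In this paper, we use the second variation. If nearby source points share several targets, they can trade mass so that the targets are drawn in different directions. The conical singularity of the distance function makes such a trade profitable. A dimension count then shows that, with too many targets, some trade is almost free for the frozen cost.

**Contributions.** Under the hypotheses stated in §3, we prove the following:

- unregularized local optima between manifolds of equal dimension $n\ge2$ lie on countably many graphs;
- for any compact target of smaller dimension, the number of graphs is bounded in terms of $n$, and one graph suffices for piecewise smooth targets of dimension $m<n$ with $n\ge2m-1$;
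- the Hausdorff measure thresholds for countability and for boundedness are sharp; and
- entropic local optima concentrate at a polynomial rate, with constants that do not depend on the number of samples.

## 2 Related Work

**Maps and GW couplings.** Sturm [2012, Challenge 3.6] and Mémoli and Needham [2022] ask when optimal GW couplings are induced by maps. The closest results are those of Dumont et al. [2025]. For an absolutely continuous Euclidean source, they find an optimal map for inner products and an optimal coupling on two graphs for *squared* distances. The preprint [arXiv:2612.32627] extends their Euclidean analysis when the dimension drops. For inner products and squared distances, the frozen cost is an explicit polynomial, which is not so in our setting. Geodesic distances between round spheres are studied in [arXiv:2612.14301].

**Concavity and sparsity.** For distances of negative type, the GW objective is concave. This yields sparse optima on finite spaces [Maron and Lipman 2018; Vayer 2026] and supports efficient solvers [Houry et al. 2026]. Geodesic distances generally lack negative type. In the continuum, concavity alone is also insufficient, since an extreme coupling can give zero mass to every graph [Losert 1982]. Murray and Pickarski [2025] obtain deterministic optima for dimension reduction, where the target marginal is free. Our perturbations must preserve both marginals.

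**Optimal transportation.** Cross-differences of the cost give rectifiability under a nondegeneracy assumption [McCann et al. 2012]. We use the same quantity without that assumption. Extreme couplings are characterized by the density of functions $f(x)+g(y)$ in $L^1$ [Douglas 1964; Lindenstrauss 1965], and Proposition 7 is a quantitative version of that property.

**Entropic regularization.** Rates for regularized optimal *values* appear in [Carlier et al. 2023] for transportation and in [Zhang et al. 2024] for squared Euclidean GW. We instead describe the couplings at all local optima. Proposition 8 uses the parametrization of Minty [1962], as Carlier et al. do, in the manner of Dudley's approximation of convex bodies [1974].

## 3 Local Optima for a Pair of Domains

### 3.1 Domains and Objective

Let $(X,d_0)$ and $(Y,d)$ be compact metric spaces with probability measures $\mu$ and $\nu$, not necessarily of full support. The *row* $\gamma_x$ of a coupling $\gamma$ is the conditional law of $y$ given $x$. For $\alpha\ge0$, define

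$$E_\alpha(\gamma):=\iint[d_0(x,x')-d(y,y')]^2\,d\gamma\,d\gamma+\alpha\,\mathrm{KL}(\gamma\,|\,\mu\otimes\nu),$$

omitting the last term when $\alpha=0$. A *local optimum* is a coupling of finite value that minimizes $E_\alpha$ over the couplings in a weak neighborhood of itself. For finite supports, this is the usual notion for matrices.

A *manifold* is a closed smooth manifold with either a Riemannian geodesic distance or the Euclidean distance from a smooth embedding. Measures on compact subsets of $\mathbb R^n$ are included, since such a subset lies in a flat part of an embedded $n$-manifold.

A *patch* is an open set with coordinates in which the squared distance equals $(x-x')^\top g(x,x')(x-x')$, where $g$ is smooth and positive definite. Every point of a manifold lies in a patch. We write $\mathcal H^j$ for Hausdorff measure. The space $Y$ is *piecewise smooth of dimension $m\ge1$* if countably many $m$-dimensional patches cover it up to an $\mathcal H^m$-null set. Finite metric graphs and polyhedral surfaces are examples.

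A tuple $(y_1,\dots,y_k)$ is *strict* if

$$\sum_{ij}d(y_i,y_j)\lambda_i\lambda_j<0\quad\text{whenever }\lambda\ne0\text{ and }\sum_i\lambda_i=0.$$

This is an open condition. Any two distinct points form a strict pair. By (6) below, any tuple of distinct Euclidean points is strict.

### 3.2 Matching without Regularization

**Theorem 1.** *Let $X$ be a manifold of dimension $n\ge2$, and let $\mu$ be absolutely continuous. Let $(Y,d,\nu)$ be any compact metric measure space, and let $\gamma$ be a local optimum of $E_0$. For $\mu$-almost every $x$, the following hold.*

*(a) If $\mathcal H^n$ is σ-finite on $Y$, then $\gamma_x$ is purely atomic.*

*(b) If $\mathcal H^n(Y)=0$, then $\gamma_x$ consists of at most $N(n)$ atoms, where $N(n)$ depends only on $n$.*

*(c) If $Y$ is piecewise smooth of dimension $m<n$, then every strict tuple of atoms of $\gamma_x$ has at most $n/(n-m+1)$ entries.*

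By the Lusin-Novikov theorem, parts (a) and (b) place $\gamma$ on countably many and on $N(n)$ Borel graphs, respectively. Part (c) bounds the total number of atoms when $d$ is Euclidean. For any $d$, it gives a single graph when $n\ge2m-1$.

### 3.3 Matching with Entropy

**Theorem 2.** *Let $X$ and $Y$ be manifolds of dimensions $n$ and $m$. There is $r_0>0$, depending only on $Y$, with the following property. If $d$ is Euclidean, we may take $r_0=\infty$.*

*Fix $M>0$, an integer $k\ge1$, and $0<\beta<kn/(k+1)$. There are $C,\theta>0$, depending only on $X,Y,M,k,\beta$, such that the following holds. Let $0<\alpha\le1$, let $\nu$ be arbitrary, and suppose*

$$\mu(B(x,\sqrt\alpha))\le M\alpha^{n/2}\quad\text{for all }x.\tag{1}$$

*For every local optimum $\gamma=\Gamma\cdot(\mu\otimes\nu)$ of $E_\alpha$ and every ball $V\subseteq Y$ of radius $r_0$, there are Borel maps $T_1,\dots,T_k:X\to Y$ with*

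$$\gamma\Big\{y\in V,\ \ \Gamma(x,y)\le\alpha^{-\beta/2},\ \ \min_i d(y,T_i(x))>\alpha^\theta\Big\}\le C\alpha^\theta.\tag{2}$$

*If $m<n$ and $k=\lfloor n/(n-m)\rfloor$, the restriction on $\Gamma$ can be removed from (2).*

Covering $Y$ by finitely many such balls gives a bounded number of maps in total. Condition (1) holds for bounded densities. It also holds for equally weighted quasi-uniform samples with spacing at most $\sqrt\alpha$.

### 3.4 Sharpness

**Proposition 1.** *Let $X=S^n$, $n\ge2$, with geodesic distance and uniform measure $\mu$. Let $\zeta$ be a probability measure on a compact set $I\subseteq[0,1]$. Give $Y=S^n\times I$ the measure $\mu\otimes\zeta$ and the distance $d_0(z,z')+\varepsilon|s-s'|$. If $\varepsilon>0$ is small in terms of $n$, then the global optima of $E_0$ are exactly the couplings with rows $\delta_{Ox}\otimes\zeta$, where $O$ is orthogonal.*

Finite sets $I$ give arbitrarily many atoms with $\mathcal H^n(Y)<\infty$. A convergent sequence gives infinitely many atoms in case (a). A Cantor set of dimension zero gives atomless rows, although $Y$ then has Hausdorff dimension $n$.

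## 4 Instability of Superposed Matches

We now deduce the theorems from a sequence of propositions, which are proved in the appendices. The constants $C$ and $c_0>0$ may change from line to line.

### 4.1 Local Geometry and Optimality

**Proposition 2.** *Every point of a manifold $X$ lies in a coordinate ball $U$ with the following properties.*

*(a) On $U\times X$ we have $d_0=d_0^+-d_0^-$, where $d_0^\pm(x,x')$ are bounded, Borel, and convex and uniformly Lipschitz in $x$.*

*(b) For $x\ne x'$ in $U$, using the inner product $g(x,x)$ and the unit vector $\omega$ along $x-x'$,*

$$-\partial_x\partial_{x'}d_0[v,v']=\frac{\langle v,v'\rangle-\langle v,\omega\rangle\langle v',\omega\rangle}{|x-x'|}+O(|v||v'|).$$

*(c) Within $U$, the mixed difference of $d_0$ with increments $h$ in $x$ and $h'$ in $x'$ is at most $C|h||h'|/|x-x'|$ in absolute value.*

*(d) For some integer $s$, every smooth $\xi$ on $X$ and every signed measure $\tau$ on $U$ of total mass zero satisfy*

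$$\Big(\int\xi\,d\tau\Big)^2\le C\|\xi\|_{C^s}^2\Big(-\iint d_0\,d\tau\,d\tau\Big).$$

*Parts (b) and (c) hold locally in any patch. If $d_0$ is Euclidean, part (d) holds on all of $X$.*

Fix a local optimum $\gamma$, and put

$$c(x,y):=-\int d_0(x,x')d(y,y')\,d\gamma(x',y'),\qquad Q(\sigma):=\iint d_0\,d\;d\sigma\,d\sigma.$$

Call a signed measure $\sigma$ *balanced* if both of its marginals vanish. In that case,

$$E_0(\gamma+\sigma)-E_0(\gamma)=4\int c\,d\sigma-2Q(\sigma).$$

Varying along segments and using the convexity of KL shows that $\gamma$ minimizes $4\int c\,d\gamma'+\alpha\,\mathrm{KL}(\gamma'|\mu\otimes\nu)$ over all couplings $\gamma'$.

For $\alpha=0$, Kantorovich duality [Villani 2009] provides continuous $\psi$ and $\varphi(x)=\min_y(c(x,y)-\psi(y))$ such that the *gap* $G:=c-\varphi-\psi\ge0$ vanishes $\gamma$-almost everywhere. Every coupling $\gamma+\sigma$ sufficiently close to $\gamma$ then satisfies

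$$Q(\sigma)\le2\int G\,d\sigma.\tag{3}$$

For $\alpha>0$, the density is $\Gamma=\exp((\varphi+\psi-4c)/\alpha)$ for bounded potentials $\varphi,\psi$ [Nutz 2021]. Differentiating twice along $\gamma+tf\gamma$ gives

$$4Q(f\gamma)\le\alpha\quad\text{if }|f|\le1\text{ and }f\gamma\text{ is balanced}.\tag{4}$$

### 4.2 Flat Directions

Assume the setting of Theorem 1. It suffices to work over one coordinate ball $U$ from Proposition 2.

**Proposition 3.** *There is a Borel set $U_0\subseteq U$ of full Lebesgue measure such that, for every $y$, the function $G(\cdot,y)$ has a second-order Taylor expansion at each $x\in U_0$. Its Hessian $S(x,y)$ is Borel. For $1\le j\le n$, put*

$$Z_j:=\{(x,y)\in U_0\times Y:\ G(x,y)=0,\ \operatorname{rank}S(x,y)\ge j\}.$$

*Each of the following holds after removing a null set of points $x$.*

*(i) Given $Y'\subseteq Y$ with $\mathcal H^j(Y')=0$, no point of $Z_j$ has $y\in Y'$.*

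*(ii) If $\mathcal H^n$ is σ-finite on $Y$, then each $x$ has only countably many partners in $Z_n$.*

*(iii) If $Y$ is piecewise smooth of dimension $m\le n$, then $Z_m$ is covered by countably many sets $\{(\Phi(y,b),y)\}$. Here $y$ lies in a patch, $b\in\mathbb R^{n-m}$, and $\Phi$ is a $C^1$ diffeomorphism between open sets.*

Where $G=0$, its gradient in $x$ vanishes and $S$ is positive semidefinite. We call $K(x,y):=\ker S(x,y)$ the space of *flat directions*. The central step says that different targets of a point cannot have linearly dependent flat directions.

**Proposition 4.** *For $\mu$-almost every $x\in U$ and $\gamma_x^{\otimes k}$-almost every strict tuple, the sum $K(x,y_1)+\dots+K(x,y_k)$ is direct.*

**Proposition 5.** *For each $k$ there is $N_k$ such that every metric space with more than $N_k$ points contains a strict $k$-tuple.*

**Proposition 6.** *Let $Y$ be piecewise smooth of dimension $m<n$. For $\mu$-almost every $x\in U$, if $\gamma_x$ has at least two atoms, then none of them belongs to $Z_m$.*

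**Proof of Theorem 1.** Let $\gamma_x^0$ be the restriction of $\gamma_x$ to $\{y:K(x,y)\ne0\}$. Suppose its support has more than $N(n):=N_{n+1}$ points. By Proposition 5 and the openness of strictness, strict tuples have positive $(\gamma^0_x)^{\otimes(n+1)}$-measure. But $n+1$ nonzero subspaces of $\mathbb R^n$ cannot form a direct sum. By Proposition 4, this occurs only for a null set of $x$.

The rest of the row is carried by $Z_n$. Propositions 3(ii) and 3(i) therefore give (a) and (b), respectively.

For (c), we have $\mathcal H^{m+1}(Y)=0$, so Proposition 3(i) gives $\operatorname{rank}S\le m$. If a row has several atoms, Proposition 6 improves this to $\dim K\ge n-m+1$ at each of them. Proposition 4 then gives $k(n-m+1)\le n$ for every strict $k$-tuple of atoms. ∎

### 4.3 Walks along an Entropic Coupling

Now assume the setting of Theorem 2. Choose $r_0$ so that Proposition 2(d) holds on every ball of radius $r_0$ in $Y$, with uniform constants. Use the same $s$ for both manifolds.

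**Proposition 7.** *Let $U\subseteq X$ be as in Proposition 2, and let $V\subseteq Y$ be a ball of radius $r_0$. For smooth $\xi$ and $u$,*

$$\inf_{f,g}\int_{U\times V}|\xi(x)u(y)-f(x)-g(y)|\,d\gamma\le C\sqrt\alpha\,\|\xi\|_{C^s}\|u\|_{C^s}.$$

**Proposition 8.** *The density has a version satisfying $\int\max_y\Gamma(x,y)\,d\mu(x)\le C\alpha^{-m/2}$.*

We will consider a walk that alternates between source and target and visits $k+1$ separated target regions. Proposition 7 forces its endpoints to determine all the intermediate source points. A coupling of small density has too many walks for this to happen often.

**Proof of Theorem 2.** Put $\rho=\sqrt\alpha$ and $\delta=\alpha^\theta/4$, with $\theta$ chosen below. By enlarging $C$, we may assume that $\alpha$ is small. Finitely many balls $U$ cover $X$, so it suffices to construct the maps on one of them.

*Heavy cells.* Take a maximal $\delta$-separated set $P\subseteq V$, so that $|P|\le C\delta^{-m}$. Partition $V$ into Borel cells $V_p\subseteq B(p,\delta)$. Choose $u_p$ equal to one on $B(p,\delta)$ and to zero outside $B(p,2\delta)$, with $\|u_p\|_{C^s}\le C\delta^{-s}$. Applying Proposition 7 to each coordinate of $x$ gives

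$$x\,u_p(y)=f_p(x)+g_p(y)+e_p(x,y),\qquad\int_{U\times V}|e_p|\,d\gamma\le C\rho\delta^{-s}.\tag{5}$$

Set $h=\rho\delta^{-s-m-1}$ and

$$W:=\Big\{(x,y)\in U\times V:\ \Gamma\le\rho^{-\beta},\ \sum_p|e_p|\le h\Big\}.$$

By Markov's inequality, the last condition discards mass at most $C\delta$. Call $p$ *heavy* for $x$ if $\gamma_x\{y\in V_p:(x,y)\in W\}\ge\delta^{m+1}$. The other cells carry mass at most $C\delta$ within $W$.

*The walk.* Fix $p_0,\dots,p_k\in P$ at mutual distances at least $3\delta$. Let $A$ be the set of $x$ for which all of them are heavy. Suppose $\mu(A)>0$, and let $\mu_A$ be $\mu$ conditioned on $A$.

Let $q_i(x,\cdot)$ be the $\nu$-density of $\gamma_x$ conditioned on $\{y\in V_{p_i}:(x,y)\in W\}$. Then $q_i\le\Lambda:=\rho^{-\beta}\delta^{-m-1}$. Put $\bar q_i(y)=\int q_i(x,y)\,d\mu_A(x)$. Sample $x_0,y_0,x_1,\dots,x_k,y_k$ in this order by

$$x_0\sim\mu_A,\qquad y_i\sim q_i(x_i,\cdot)\,\nu,\qquad x_{i+1}\sim\frac{q_i(\cdot,y_i)}{\bar q_i(y_i)}\,\mu_A.$$

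Each $x_i$ has law $\mu_A$, and each $y_i$ has law $\bar q_i\nu$. Hence, with probability at least $1/2$, we have $\bar q_i(y_i)\ge1/(2k)$ for all $i<k$. Restrict to this event and integrate out $y_0,\dots,y_{k-1}$. The resulting density of $(x_0,\dots,x_k,y_k)$ with respect to $\mu_A^{\otimes(k+1)}\otimes\nu$ is at most $(2k)^k\Lambda^{k+1}$.

*Recovering the walk.* Almost surely, all consecutive pairs of the walk lie in $W$. Since $u_{p_j}(y_i)=\mathbf 1_{i=j}$, equation (5) gives, for $i,j<k$,

$$f_{p_j}(x_{i+1})-f_{p_j}(x_i)=\mathbf 1_{i=j}\,(x_{i+1}-x_i)+O(h),\qquad f_{p_j}(x_k)=-g_{p_j}(y_k)+O(h).$$

Summing over $i$ yields

$$x_{j+1}-x_j=-g_{p_j}(y_k)-f_{p_j}(x_0)+O(h).$$

Thus $(x_0,y_k)$ confines each of $x_1,\dots,x_k$ to a ball of radius $Ch$. Since $h\ge\rho$, condition (1) bounds the $\mu$-measure of such a ball by $Ch^n$. Therefore $1/2\le C\Lambda^{k+1}(h^n/\mu(A))^k$, that is,

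$$\mu(A)\le C\Lambda^{(k+1)/k}h^n.$$

*The maps.* There are at most $C\delta^{-m(k+1)}$ tuples. The union of their sets $A$ thus has measure at most $C\rho^\kappa\delta^{-C_1}$, where $\kappa=n-\beta(k+1)/k>0$ and $C_1$ does not depend on $\theta$. This is at most $C\delta$ whenever $\theta\le\kappa/(2C_1+2)$.

For $x$ outside the union, a maximal $3\delta$-separated set of heavy points has at most $k$ elements. Select it by a fixed rule and list it as $T_1(x),\dots,T_k(x)$, padding with a fixed point of $Y$. Every heavy cell lies within $4\delta$ of these points, which proves (2).

Finally, suppose $m<n$ and $k=\lfloor n/(n-m)\rfloor$. Then $m<kn/(k+1)$, so we may take $\beta>m$ and $\theta\le(\beta-m)/2$. Proposition 8 gives $\gamma\{\Gamma>\alpha^{-\beta/2}\}\le C\alpha^{(\beta-m)/2}$, which removes the restriction on $\Gamma$. ∎

## 5 Applications

**Surface matching.** Between any two closed Riemannian surfaces with normalized area, every unregularized local optimum is countably valued in both directions. No near-isometry, curvature or genericity assumption is needed. By the proof of Theorem 1 and Proposition 3(iii), all but $N(2)$ atoms of almost every row lie on a countable family of graphs of local $C^1$ diffeomorphisms.

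**Graphs and layouts.** The pairs $(n,m)=(2,1)$ and $(3,2)$ satisfy $n\ge2m-1$. Every unregularized local optimum from a surface to a metric graph, or from a solid to a planar region, is therefore a map when the source has a density. These are continuum versions of the graph matching and color layout tasks in [Solomon et al. 2016].

**Symmetry.** Suppose a circle acts on the target by isometries, and $\nu$-almost every orbit is infinite. A coupling invariant under this action has atomless rows. In the setting of Theorem 1(a), it is never a local optimum.

**Rounding.** Suppose $d$ is Euclidean, $n>2m$, and (1) holds. Theorem 2 then applies with $k=1$ and $V=Y$. By Jensen's inequality, the row barycenters $\bar y(x)$ satisfy $\int|y-\bar y(x)|\,d\gamma\le C\alpha^\theta$ at every local optimum.

## 6 Discussion and Conclusion

Second-order optimality provides the sparsity that a twist condition provides in linear transportation. Our results do not exclude local optima of high distortion, and the maps are in general only known to be Borel. The results also concern local optima, whereas the convergence theorem of [Solomon et al. 2016] guarantees a critical point. The diffuse coupling on a sphere shows that this distinction matters.

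Several questions remain. We do not know whether a single map suffices for all manifolds with $n>m$; the first case not covered is $(4,3)$. We do not know whether rows are finite between closed manifolds of equal dimension, since the infinite example in Proposition 1 is not such a manifold. Finally, our exponent $\theta$ is small, and we have not tried to optimize it.

## A Proof of Proposition 1

Write a coupling as the law of $(x,z,s)$, and let primes denote an independent copy. We must maximize $B_1+\varepsilon B_2$, where

$$B_1=\mathbb E\,d_0(x,x')d_0(z,z'),\qquad B_2=\mathbb E\,d_0(x,x')|s-s'|.$$

Let $D$ be the operator with kernel $\pi/2-d_0$. It vanishes on even spherical harmonics. On odd degree $j$, its eigenvalue $\lambda_j$ is positive, strictly decreasing in $j$, and $O(j^{-n-1})$. These facts follow from the multipliers of the hemispherical transform [Rubin 1999], whose square is a multiple of $D$ on functions of mean zero.

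In an orthonormal eigenbasis $(e_a)$ with eigenvalues $\ell_a$, the matrix $M_{ab}=(\mathbb E\,e_a(x)e_b(z))^2$ is doubly substochastic, and $B_1=\pi^2/4+\sum\ell_a\ell_bM_{ab}$. The deficit of $B_1$ relative to the coupling $x=z$ is

$$\int_0^\infty\!\!\int_0^\infty\Big[\#\{a:\ell_a>\max(t,t')\}-\sum_{\ell_a>t,\ \ell_b>t'}M_{ab}\Big]dt\,dt'.$$

The integrand is nonnegative. Keeping only $t,t'\in(\lambda_3,\lambda_1)$ bounds the deficit below by $(\lambda_1-\lambda_3)^2(n+1-\|H\|_F^2)$, where $H=(n+1)\mathbb E\,zx^\top$ is a contraction. Let $O$ be an orthogonal polar factor of $H$, and put $w^2=\mathbb E|z-Ox|^2$. The singular values of $H$ lie in $[0,1]$, so $w^2\le2(n+1-\|H\|_F^2)/(n+1)$. The deficit is therefore at least $c_0w^2$.

Next, put $h_t(s)=\mathbf 1_{s\le t}-\zeta([0,t])$ and $f_t(x)=\mathbb E[h_t(s)\,|\,x]$. Since $|s-s'|=\int_0^1(h_t(s)-h_t(s'))^2dt$, the excess of $B_2$ over its value at $x=z$ is $2\int_0^1\langle f_t,Df_t\rangle\,dt$. As $s$ and $z$ are independent, every smooth $\xi$ satisfies

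$$|\langle f_t,\xi\rangle|\le\mathbb E|\xi(x)-\xi(O^\top z)|\le Cw\|\nabla\xi\|_2.$$

The last step uses $|\xi(x)-\xi(x')|\le C|x-x'|(F(x)+F(x'))$, where $F$ is the maximal function of $|\nabla\xi|$ and $\|F\|_2\le C\|\nabla\xi\|_2$ [Hajłasz 1996]. Since $\lambda_j=O(j^{-2})$, the excess is at most $Cw^2$. For $\varepsilon<c_0/C$, the optima are exactly the couplings with $w=0$. ∎

## B Proof of Proposition 2

In a patch, write $d_0(x,x')=F(x,x',x-x')$, where $F(x,x',z)=(z^\top g(x,x')z)^{1/2}$. This function is smooth for $z\ne0$ and homogeneous of degree one in $z$. Differentiating gives (b).

For (c), integrate (b) if $|x-x'|\ge4\max(|h|,|h'|)$. Otherwise use the bound $C\min(|h|,|h'|)$ from the triangle inequality.

For (a), take concentric balls $U\Subset U'$ compactly contained in the patch. If $x'\in U'$, then $d_0(x,x')$ differs from the convex function $F(x',x',x-x')$ by a function that is uniformly $C^{1,1}$ in $x$. Hence $d_0+C|x|^2$ is convex on $U$.

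If $x'\notin U'$, then $C|x|^2-d_0$ is convex on $U$. This is immediate for Euclidean distance. For geodesic distance, it follows from $d_0(x,x')=\min_{z\in\partial U'}[d_0(x,z)+d_0(z,x')]$. Both cases give the required decomposition.

For (d), we use the classical identity for compactly supported measures of total mass zero on $\mathbb R^n$ [Székely and Rizzo 2013]:

$$-\iint|x-x'|\,d\tau\,d\tau=c_n\int\frac{|\hat\tau(w)|^2}{|w|^{n+1}}\,dw\ge c_0\|\tau\|^2_{H^{-(n+1)/2}}.\tag{6}$$

Applied in the ambient space, it proves the Euclidean case.

In general, choose coordinates with $g(0,0)=I$, and rescale the ball of radius $r$ to the unit ball. The rescaled distance is $|x-x'|+e_r(x,x',x-x')$, where $e_r=F(rx,rx',z)-|z|$. On $|z|=1$, the function $e_r$ and each of its derivatives are $O(r)$.

Multiply $e_r$ by $\chi(x)\chi(x')\chi(z)$, where $\chi$ is a smooth cutoff equal to one on $B(0,2)$ and supported in $B(0,3)$. Expand the result in a Fourier series $\sum e^{i(p\cdot x+q\cdot x')}h_{pq}(z)$. Each $h_{pq}$ is $\chi$ times a function homogeneous of degree one. A dyadic decomposition in $z$ gives, for every $l$,

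$$|\hat h_{pq}(w)|\le C_l\,r\,(1+|p|+|q|)^{-l}(1+|w|)^{-n-1}.$$

Multiplication by $e^{ip\cdot x}$ has norm at most $C(1+|p|)^{(n+1)/2}$ on $H^{-(n+1)/2}$. By Cauchy-Schwarz and summation over $p,q$, the error term contributes at most $Cr\|\tau\|^2_{H^{-(n+1)/2}}$. For small $r$, this is absorbed by (6). Sobolev duality then gives (d). ∎

## C Proof of Proposition 3

**Taylor expansion.** Put $w_y(x')=\int d(y,y')\,d\gamma_{x'}(y')$, so that $c(x,y)=-\int d_0(x,x')w_y(x')\,d\mu(x')$. Let $F=\int(d_0^++d_0^-)(\cdot,x')\,d\mu(x')$. Since $|w_y|\le\operatorname{diam}Y$ and $|w_y-w_z|\le d(y,z)$, the functions

$$(\operatorname{diam}Y)F-c(\cdot,y),\qquad(\operatorname{diam}Y)F-\varphi,\qquad d(y,z)F\pm\big(c(\cdot,y)-c(\cdot,z)\big)$$

are convex. By Alexandrov's theorem, there is a Borel set $U_0$ of full measure on which $F$, $\varphi$ and $c(\cdot,z)$ have second-order expansions, for all $z$ in a countable dense set.

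Fix $x\in U_0$. The last two convex functions above sum to $2d(y,z)F$. Both are therefore differentiable at $x$, and their nonnegative first-order remainders are at most $C_x\,d(y,z)|h|^2$. The first-order remainder of $c(\cdot,y)$, divided by $|h|^2$, is thus Lipschitz in $y$, uniformly for small $h$. The expansion extends from the dense set to all $y$. Its Hessian is Borel in $x$ and continuous in $y$.

**Lipschitz pieces.** A positive semidefinite matrix of rank at least $j$ has a positive definite principal $j\times j$ block. Split the coordinates accordingly as $x=(a,b)\in\mathbb R^j\times\mathbb R^{n-j}$. At each point of $Z_j$, there is an integer $l$ with

$$G(x+h,y)\ge|h_a|^2/l-l|h_b|^2\quad\text{for }|h|<1/l.$$

Divide $Z_j$ into countably many pieces on which the splitting and $l$ are fixed and $x$ ranges over a set of diameter less than $1/l$. For two points of one piece,

$$G(x',y)\le G(x',y)+G(x,y')=c(x',y)+c(x,y')-c(x,y)-c(x',y')\le d_0(x,x')\,d(y,y').$$

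Together, these inequalities give $|a-a'|\le L(|b-b'|+d(y,y'))$. By Lipschitz extension, the piece satisfies $x=\Psi(y,b):=(f(y,b),b)$ for a Lipschitz map $f:Y\times\mathbb R^{n-j}\to\mathbb R^j$.

**Consequences.** For (i), enlarge $Y'$ to a Borel null set. Every $b$-slice of the analytic set $\Psi(Y'\times\mathbb R^{n-j})$ is null, so Fubini's theorem applies.

For (ii), use Eilenberg's inequality $\int^*\#(f^{-1}(x)\cap Y')\,dx\le C\,\mathcal H^n(Y')$ on countably many sets $Y'$ of finite measure [Federer 1969, 2.10.25].

For (iii), part (i) lets us restrict $y$ to a patch, so that $\Psi$ is a Lipschitz map between subsets of $\mathbb R^n$. Outside a null set, its domain is a countable union of sets on which it agrees with a $C^1$ map [Federer 1969, 3.1.16]. The null set and the critical points of these maps have null images. At the remaining points, apply the inverse function theorem. ∎

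## D Proof of Proposition 4

Let $\Theta_0$ be the measure $d\mu(x)\,d\gamma_x(y_1)\cdots d\gamma_x(y_k)$. Suppose the claim fails. On a Borel set of positive measure consisting of strict tuples, we can choose Borel vectors

$$v_i\in K(x,y_i),\qquad\sum_iv_i=0,\qquad\sum_i|v_i|^2=1.$$

Shrink this set so that $x$ stays away from $\partial U$ and $G(x+h,y_i)\le C|h|^2$ for $|h|\le1/C$.

**Trading mass around a polygon.** Let $\Theta\le\Theta_0/k$ be any measure on this set whose $x$-marginal has bounded density. We claim that

$$\sum_{ij}\iint\partial_x\partial_{x'}d_0[v_i,v_j']\;d(y_i,y_j')\,d\Theta\,d\Theta'\le0.\tag{7}$$

Approximate $(v_i)$ uniformly within $\varepsilon$ by finitely valued $(\tilde v_i)$ with zero sum. On one level set, let $f$ be the density of the $x$-marginal, and let $\kappa_i(x,\cdot)$ be the conditional law of $y_i$. Put $p_i=\tilde v_1+\dots+\tilde v_i$, so that $p_0=p_k=0$, and put $f_t(z)=\min_if(z+tp_i)$. Form

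$$\sum_i\iint\big(\delta_{(z+tp_i,\,y)}-\delta_{(z+tp_{i-1},\,y)}\big)\,\kappa_i(z+tp_{i-1},dy)\,f_t(z)\,dz,$$

and let $\sigma_t$ be the sum over the level sets. Its $Y$-marginal vanishes term by term, and its $X$-marginal telescopes.

Substituting $x=z+tp_{i-1}$ gives

$$\sigma_t=\sum_i\int\big(\delta_{(x+t\tilde v_i,\,y_i)}-\delta_{(x,\,y_i)}\big)\chi_i^t\,d\Theta,\qquad\chi_i^t=\frac{f_t(x-tp_{i-1})}{f(x)}\in[0,1].$$

The removed mass is dominated by $\gamma$. Hence $\gamma+\sigma_t$ is a coupling, and it tends weakly to $\gamma$ as $t\to0$. By continuity of translation, $\chi_i^t\to1$ in $L^1(\Theta)$.

Divide (3) by $t^2$ and let $t\to0$. The right side tends to $\sum_i\int S(x,y_i)[\tilde v_i,\tilde v_i]\,d\Theta=O(\varepsilon^2)$. The left side tends to the expression in (7) with $\tilde v$ in place of $v$. Here Proposition 2(c) supplies the dominating function $C/|x-x'|$, which is integrable because $n\ge2$. Letting $\varepsilon\to0$ proves (7).

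**Localization.** Choose $(\bar x,\bar y,\bar v)$ in the support of the law of $(x,y,v)$, with $\bar y$ strict. Use the inner product $g(\bar x,\bar x)$. Strictness gives

$$q:=-\sum_{ij}d(\bar y_i,\bar y_j)\langle\bar v_i,\bar v_j\rangle>0.$$

Restrict to the $\varepsilon$-neighborhood of this point. Since $\mu$ is absolutely continuous, we can choose $\Theta$ there with $x$-marginal $\eta\mathbf 1_A\,dx$, where $\eta>0$ and $|A|>0$. Restrict further to a ball $B_r$ centered at a density point of $A$. By Proposition 2(b), the integrand of (7), summed over $i,j$, equals

$$\frac{-\sum_{ij}d(\bar y_i,\bar y_j)\big(\langle\bar v_i,\bar v_j\rangle-\langle\bar v_i,\omega\rangle\langle\bar v_j,\omega\rangle\big)+O(\varepsilon+r)}{|x-x'|}.$$

Replacing $A\cap B_r$ by $B_r$ changes the integral of the leading term by $o(r^{2n-1})$. By rotational symmetry, $\omega\omega^\top$ then averages to $I/n$. The left side of (7) is therefore

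$$c_0\eta^2r^{2n-1}\big[(1-1/n)\,q+O(\varepsilon)+o(1)\big].$$

This is positive if we take first $\varepsilon$ and then $r$ small, which contradicts (7). ∎

## E Proof of Proposition 5

We use the alternative between nearly equilateral and rapidly shrinking configurations from metric Ramsey theory [Bourgain et al. 1986; Matoušek 1992].

A $k$-tuple is strict if all its distances lie in an interval $[\ell,(1+\frac1{2k})\ell]$ with $\ell>0$. Indeed, its quadratic form is then at most $-\ell|\lambda|^2/2$ when $\sum\lambda_i=0$.

It is also strict if, for some point $o$, the numbers $r_i=d(y_i,o)$ satisfy $0<r_{i+1}\le r_i/k^2$. To see this, put $H_{ij}=(r_i+r_j-d(y_i,y_j))/2\in[0,\min(r_i,r_j)]$. The matrix $H_{ij}/\sqrt{r_ir_j}$ has unit diagonal and off-diagonal entries at most $1/k$, so $H$ is positive definite. When $\sum\lambda_i=0$, the quadratic form of $d$ equals $-2\lambda^\top H\lambda$.

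Now take a finite set $F$ of diameter $\Delta>0$ and a maximal $\varepsilon\Delta$-separated subset, with $\varepsilon=1/(8k^2)$. Color its pairs by dividing $[\varepsilon\Delta,\Delta]$ into intervals of ratio $1+\frac1{2k}$. By Ramsey's theorem, there is $R=R(k)$ such that a subset with at least $R$ points contains a tuple of the first kind.

Otherwise, some ball of radius $\varepsilon\Delta$ contains a set $F'\subseteq F$ with $|F'|\ge|F|/R$. Choose $y_1\in F$ at distance at least $\Delta/4$ from $F'$, and repeat inside $F'$. If $|F|\ge2R^k$, we either find the first kind of tuple or complete $k$ steps. In the latter case, any $o$ in the last set gives the second kind. ∎

## F Proof of Proposition 6

**Two branches.** Suppose the claim fails. By Proposition 3(iii), there are $C^1$ coordinates $x=\Phi(y,b)$ such that $T(\Phi(y,b)):=y$ is one of several atoms of $\gamma_x$, on a set of positive measure. Choose another atom $R(x)$ measurably. Since $\operatorname{rank}S\le m<n$, we can also choose a unit vector $e(x)\in K(x,R(x))$.

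By the theorems of Lusin and Egorov, we may restrict to a compact set $A$ of positive Lebesgue measure with these properties:

- $R$ and $e$ are continuous, and $G$ vanishes on the graphs of $T$ and $R$;
- $\gamma$ dominates a positive multiple of Lebesgue measure on $A$, lifted to each graph; and
- the expansions of $G(\cdot,R(x))$ at $x$ are uniform, with bounded Hessians.

Localize near a point of the support of Lebesgue measure on $A$. For a fixed $\ell>0$ and arbitrarily small $\varepsilon$, we may assume that $d(T(x),R(x'))\ge\ell$ on $A\times A$, and that $A$, $T(A)$ and $R(A)$ have diameter at most $\varepsilon$. Below, $c_0$ and $C$ do not depend on $\varepsilon$.

Put $k=m+1$. By Fubini's theorem, the parameters $z=(y,b_1,\dots,b_k)$ for which all $x_i=\Phi(y,b_i)$ lie in $A$ have positive measure. Any $m+1$ vectors in $\mathbb R^m$ are dependent. We can therefore choose Borel $\lambda_i(z)$ with $\max_i|\lambda_i|=1$ such that

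$$(w_i,u_i):=D\Phi^{-1}\big(\lambda_ie(x_i)\big)\in\mathbb R^m\times\mathbb R^{n-m}\quad\text{satisfies}\quad\sum_iw_i=0.$$

Choose a density point $\bar z$ with distinct $\bar b_i$ at which $\lambda$ is approximately continuous. Let $\Omega$ consist of the admissible $z$ in the cube of side $r$ about $\bar z$ with $|\lambda(z)-\lambda(\bar z)|\le\varepsilon$. It fills a fraction $1-o(1)$ of the cube as $r\to0$.

**The trade.** On $\Omega$, replace $(w_i,u_i)$ by a finitely valued approximation of accuracy $\varepsilon'\le\varepsilon$, keeping $\sum w_i=0$. With $p_i=w_1+\dots+w_i$, put

$$x_i^-=\Phi(y+tp_{i-1},b_i),\qquad x_i^+=\Phi(y+tp_i,b_i+tu_i).$$

Retain only those $z$ for which all these points lie in $A$. The discarded measure tends to zero with $t$. Write $T_i^\pm=T(x_i^\pm)$ and $R_i=R(x_i^-)$, and define

$$\pi_i=(\delta_{x_i^+}-\delta_{x_i^-})\otimes(\delta_{R_i}-\delta_{T_i^-}),\qquad\varpi_i=\delta_{x_i^+}\otimes(\delta_{T_i^-}-\delta_{T_i^+}).$$

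Each $\pi_i$ is balanced. The sum of the $\varpi_i$ is balanced because $T_i^+=T_{i+1}^-$ cyclically. Let $\sigma_t$ be the integral of $\sum_i(\pi_i+\varpi_i)$ over the retained $z$, divided by the volume of the cube.

The measure $\pi_i+\varpi_i$ removes mass only at $(x_i^-,R_i)$ and $(x_i^+,T_i^+)$, which lie on the two graphs. Hence $\gamma+\eta\sigma_t$ is a coupling for some $\eta>0$ independent of $t$ and $\varepsilon'$. It tends weakly to $\gamma$.

Among the points receiving mass, only $(x_i^+,R_i)$ can have a positive gap. Moreover, $(x_i^+-x_i^-)/t$ is within $O(\varepsilon')+o(1)$ of a multiple of $e(x_i^-)$. Thus

$$\limsup_{t\to0}\,t^{-2}\int G\,d\sigma_t\le C\varepsilon'^2.\tag{8}$$

**The gain.** Expand $t^{-2}Q(\sigma_t)$ as an average over $z$ and $z'$. There are four kinds of terms.

1. The interaction of $\pi_i$ with $\pi_i'$ is a mixed difference of $d_0$ times a bounded factor, which is at most $-2\ell+2\varepsilon$. Proposition 2(c) gives uniform integrability as $t\to0$. In the limit, Proposition 2(b) applies with vectors within $O(\varepsilon)$ of $\lambda_i(\bar z)e(\bar x_i)$, once $r$ is small. Its leading term is nonnegative on equal vectors. The point $x_i$ has density comparable to $r^{-n}$ on all but a fraction $o(1)$ of a bi-Lipschitz image of an $r$-cube. Summed over $i$, these terms contribute at least $(c_0\ell-C\varepsilon)/r$.

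2. For $i\ne j$, the points $x_i$ and $x_j'$ stay apart as $r\to0$. The interaction of $\pi_i$ with $\pi_j'$ is then bounded by a constant $C_{\bar z}$.

3. The interaction of $\pi_i$ with $\varpi_j'$ is a product of two differences of size $O(t)$, so it contributes $O(1)$.

4. The interaction of $\varpi_i$ with $\varpi_j'$ is a distance $d_0\le\varepsilon$ times a mixed difference of $d$. It contributes at most $C\varepsilon/r$ in absolute value. For $m\ge2$, this follows from Proposition 2(c). For $m=1$, the leading term of Proposition 2(b) vanishes. The mixed difference is then $O(t^2)$ when $|y-y'|>Ct$ and $O(t)$ otherwise, which gives the same average.

Consequently,

$$\liminf_{t\to0}\,t^{-2}Q(\sigma_t)\ge(c_0\ell-C\varepsilon)/r-C_{\bar z}.$$

Choose $\varepsilon$, then $\bar z$, then $r$, so that the right side is positive. It does not depend on $\varepsilon'$. For small $\varepsilon'$, this bound and (8) contradict (3) applied to $\eta\sigma_t$. ∎

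## G Proof of Proposition 7

Normalize $\|\xi\|_{C^s}=\|u\|_{C^s}=1$, and fix $o\in U$. Put

$$k_0(x,x')=d_0(x,o)+d_0(x',o)-d_0(x,x'),\qquad\tilde\xi=\xi-\xi(o).$$

Proposition 2(d), applied to $\tau-\tau(U)\delta_o$, shows that the kernel $k_0-c_0\,\tilde\xi\otimes\tilde\xi$ is positive semidefinite. Define $k_1$ and $\tilde u$ on $V$ in the same way. By the Schur product theorem, $k_0k_1-c_0^2\,(\tilde\xi\tilde u)\otimes(\tilde\xi\tilde u)$ is positive semidefinite.

If $\sigma$ is balanced and carried by $U\times V$, all terms involving the base points integrate to zero. Hence

$$c_0^2\Big(\int\xi u\,d\sigma\Big)^2\le Q(\sigma).$$

By the Hahn-Banach theorem, the infimum in the proposition equals the supremum of $\int\xi u\,d\sigma$ over balanced $\sigma$ with $|\sigma|\le\gamma|_{U\times V}$. Now apply (4). ∎

## H Proof of Proposition 8

For every $y\in Y$, define

$$\Gamma(x,y)=\frac{e^{(\varphi(x)-4c(x,y))/\alpha}}{\int e^{(\varphi(x')-4c(x',y))/\alpha}\,d\mu(x')}.$$

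This version of the density is continuous in $y$, and $\int\Gamma(x,y)\,d\mu(x)=1$ for all $y$.

Cover $Y$ by finitely many open coordinate balls from Proposition 2(a). On one of them, put

$$w_x(y)=-4c(x,y)+4(\operatorname{diam}X)\int d^-(y,y')\,d\nu(y'),\qquad u(y)=\alpha\log\int e^{(\varphi(x)+w_x(y))/\alpha}\,d\mu(x).$$

The functions $w_x$ are convex and uniformly Lipschitz, and so is $u$. Moreover, $\alpha\log\Gamma=\varphi+w_x-u$.

By monotonicity, points $(y,p)$ and $(y',p')$ of the graph of $\partial u$ satisfy

$$|y-y'|^2+|p-p'|^2\le|(y+p)-(y'+p')|^2.$$

Since $y+p$ ranges over a bounded subset of $\mathbb R^m$, this graph has a $\sqrt\alpha$-net $(y_j,p_j)$ of at most $C\alpha^{-m/2}$ points. The net does not depend on $x$.

Suppose $\Gamma(x,\cdot)$ attains its maximum at a point $y_*$ of this ball. Every $p\in\partial w_x(y_*)$ then belongs to $\partial u(y_*)$. For a net point within $\sqrt\alpha$ of $(y_*,p)$, convexity gives

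$$(w_x-u)(y_j)-(w_x-u)(y_*)\ge(p-p_j)\cdot(y_j-y_*)\ge-\alpha.$$

Thus $\max_y\Gamma(x,y)\le e\sum_j\Gamma(x,y_j)$, where the sum runs over the nets of all the balls. Integrating in $x$ completes the proof. ∎
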